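# Square-root and nested square-root laws for mutual information rates in nonlinear multiscale networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that a fast process gathers about a slow one diverges as their timescales separate. In linear Gaussian trees, this divergence reveals the direction of an interaction. We compute it exactly for nonlinear Langevin networks made of a fast and a slow group, assuming additive noise, couplings with bounded first and second derivatives, and stable stationary dynamics. Feedback loops and hidden variables are allowed, and the slow state need not be identifiable. At timescale ratio $r$, every ordinary or conditional rate between slow variables and other variables equals $\sqrt r$ times an explicit functional of the Fisher information, up to $o(\sqrt r)$. We then show that, with three or more separated timescales, the linear theory can fail even in its exponents. For one fast receiver summing independent, geometrically slower senders, linear couplings give every rescaled rate the exponent $1/2$. Smooth bi-Lipschitz nonlinear couplings, however close to linear, give $1/2,\,3/4,\,7/8,\dots$

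---

Receptors, neurons and signaling molecules often respond much faster than the quantities that drive them. Their responses saturate, they act back on their inputs, and most of their partners are never recorded. A theory of information transmission across timescales has to accommodate all three features.

For disjoint sets $A,B,C$ of degrees of freedom (dofs) of a stationary process $Z$, transmission is measured by the mutual information rate
$$R_{A,B|C}=\lim_{T\to\infty}\frac1T\, I\big(Z_A[0,T];Z_B[0,T]\,\big|\,Z_C[0,T]\big).\tag{1}$$
For Gaussian processes, it is an integral of a function of the coherence [1]. For nonlinear networks, one generally relies on approximations or on Monte Carlo sampling of paths [2,3]. Simulations show that the absolute error of the Gaussian formula grows as the receiver becomes faster [4].

Building on a theory of equal-time information across timescales [5], Raiola, Nicoletti and Busiello [6] measured the rate $R_{ij}$ in units of the slower of the two timescales. In linear Gaussian trees, this rescaled rate $\hat R_{ij}$ diverges for slow-to-fast links and stays finite for fast-to-slow links, which orients the tree. They probed nonlinear couplings numerically through the Gaussian formula. The behavior of the true nonlinear rates was left open.

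Here we determine the divergence across one gap in the timescales, for any topology and any set of observed dofs. We then show that several gaps can produce a hierarchy of exponents that the corresponding linear network lacks.

Two dofs already show how the true rate departs from its spectral estimate. Let the sender $x$ be an Ornstein–Uhlenbeck process with unit variance and unit timescale, and let the receiver obey $dy=r[-y+f(x)]dt+\sqrt{2r}\,dW$. Theorem 1 below and a spectral calculation give
$$\frac{R}{\sqrt r}\to\frac12\,\mathbb E|f'(x)|,\qquad \frac{R^{\rm Gauss}}{\sqrt r}\to\frac12\Big(\sqrt{\mathbb E f'(x)^2}-\sqrt{\operatorname{Var}f'(x)}\Big),\tag{2}$$
where $R^{\rm Gauss}$ is the coherence integral. The true rate measures the mean absolute gain. The estimate is strictly smaller in this limit unless $f$ is affine, and it vanishes for every even $f$.

We now take $N$ dofs, scaled to have unit diffusion coefficients and driven by independent Brownian motions:
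$$\tau_i\,dz_i=[-z_i+f_i(z)]\,dt+\sqrt{2\tau_i}\,dW_i.\tag{3}$$
They form a fast set $F$, with $\tau_i=\theta_i/r$ for fixed $\theta_i>0$, and a slow set $L$, with $\tau_j\ge1$. The slow timescales may depend on $r$. We write $Z=(X,Y)$ for the slow and fast parts. The *frozen system* is the equation for $Y$ at $r=1$ with $X$ clamped at a value $x$.

**Assumption A.** The $f_i$ are $C^2$ with bounded first and second derivatives. The process $Z$ is stationary, with $\sup_r\mathbb E|Z_0|^2<\infty$. Each frozen system has an invariant law $\mu_x$ with finite second moment.

The stability requirements can be met on every graph if the couplings are bounded, and on every acyclic graph even if they are not.

Start the frozen system from $\mu_x$. For $B\subseteq F$, let $\mathcal O_t$ be the σ-field generated by $Y_0$ and $Y_B[0,t]$, and define
$$M_t=\sum_{i\in F}\int_0^t\frac{\nabla_xf_i(x,Y_s)}{\sqrt{2\theta_i}}\,dW_i(s),\qquad \Gamma^B(x)=\lim_{t\to\infty}\frac1t\operatorname{Cov}\big(\mathbb E[M_t|\mathcal O_t]\big).\tag{4}$$
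Since $M_t$ is the score of the whole fast path, $\Gamma^B$ is the Fisher information about $x$ that $Y_B$ supplies per unit time. We prove that the limit exists. When all fast dofs are observed, it is a static average:
$$\Gamma^F(x)=\sum_{i\in F}\frac1{2\theta_i}\int\nabla_xf_i\,\nabla_xf_i^{\top}\,d\mu_x .$$

For any set $S$ of dofs, let $\bar S=L\setminus S$ be the slow dofs that it omits. With $\sigma=\operatorname{diag}(\sqrt{2/\tau_j})_{j\in L}$, set
$$\Phi(S)=\frac12\,\mathbb E\operatorname{tr}\sqrt{\big(\sigma\,\Gamma^{S\cap F}(X_0)\,\sigma\big)_{\bar S\bar S}}\;.\tag{5}$$

**Theorem 1 (square-root law).** *Under Assumption A, for all disjoint $A,B,C$, as $r\to\infty$,*
$$R_{A,B|C}=R_{A\cap F,\,B\cap F\,|\,C\cup L}+\sqrt r\,\big[\Phi(A\cup C)+\Phi(B\cup C)-\Phi(A\cup B\cup C)-\Phi(C)\big]+o(\sqrt r).\tag{6}$$
*The first term is zero if $A$ or $B$ contains only slow dofs. In particular, for $B\subseteq F$,*
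$$R_{L,B}=\frac{\sqrt r}{2}\,\mathbb E\operatorname{tr}\sqrt{\sigma\,\Gamma^B(X_0)\,\sigma}+o(\sqrt r).\tag{7}$$

One set function thus gives the square-root divergence for every choice of hidden and conditioned dofs. Fast-to-slow couplings enter it only through the stationary law of $X$. The Fisher matrix may be singular, and distant slow states may produce identical fast statistics.

The proof, given in the End Matter, reduces the problem to a window of length $K/\sqrt r$. Revealing the full state at the start of the window changes the information by only $O(\log K)$, whereas the window carries information of order $K$. Global ambiguities in the slow state therefore never need to be resolved.

The divergence also has a causal meaning that survives loops and unobserved common drivers.

**Corollary.** *Assume in addition that the couplings are bounded and the slow timescales are fixed. Let $j\in L$ and $B\subseteq F$. If the stationary path law of $Y_B$ in the frozen system depends on $x_j$, then $R_{j,B}\asymp\sqrt r$. Otherwise $R_{j,B}=o(\sqrt r)$. If no directed path runs from $j$ to $B$ through fast dofs, then $R_{j,B}=O(1)$.*

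A passive and time-symmetric quantity therefore decides whether an intervention on $x_j$, with the other slow dofs held fixed, would affect $B$.

Across one gap, nonlinearity changes the prefactor but keeps the exponent $1/2$. This fails when there are several gaps, already on a tree. Following the parametrization of Ref. [6], let $\tau_k=r^{k-1}$. Let $x_2,\dots,x_N$ be independent stationary senders, obeying Eq. (3) with $f_k=0$, and let them drive the fastest dof:
$$dx_1=\Big[-x_1+\sum_{k=2}^Ng_k(x_k)\Big]dt+\sqrt2\,dW_1.\tag{8}$$

**Theorem 2 (nested square roots).** *Let each $g_k$ be $C^2$, with $g_k''$ bounded and $|g_k'|$ bounded above and away from zero. Fix $2\le m\le N$ and put $\hat R_{1m}=\tau_mR_{1,m}$.*

*(i) If all the $g_k$ are affine, then $\hat R_{1m}\asymp r^{1/2}$.*

*(ii) If none of $g_2,\dots,g_{m-1}$ is affine, there is a constant $c$ such that, for large $r$,*
$$(\log r)^{-c}\,r^{1-2^{1-m}}\le\hat R_{1m}\le c\,r^{1-2^{1-m}}.\tag{9}$$

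For example, $g_k(x)=x+\epsilon\tanh x$ gives the exponents $1/2,3/4,7/8,\dots$ for every $\epsilon>0$, while all of them equal $1/2$ at $\epsilon=0$. The rates diverge in both cases, so the labels of Ref. [6] are unchanged for these pairs. Their magnitudes, however, differ by powers of $r$.

The mechanism is the following. The receiver resolves its total input over a time $T_2=\sqrt{\tau_1\tau_2}$. With linear couplings, $x_2$ masks the slower senders and can only be averaged out, over a time $\tau_2$. With a nonlinear coupling, the volatility of the input depends on $g_2'(x_2)$. Each interval $T_2$ then gives a separate noisy reading of $x_2$, whose contribution can be subtracted. The slower senders are seen through a channel whose effective response time is $T_2$ rather than $\tau_2$. Iterating gives $T_m=\sqrt{T_{m-1}\tau_m}$ and $R_{1,m}\approx1/T_m$. The proof is in the Supplemental Material.

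To summarize, the Fisher information of the frozen dynamics fixes the square-root divergence across one gap in the timescales. Across several gaps, the square root can be taken repeatedly, and linearization then underestimates the rate by a diverging factor.

Several earlier results are close to ours. Equation (7) is a dynamical counterpart of the Clarke–Barron formula for a static parameter [7], with the trace of a square root in place of a log-determinant. Square-root scaling is classical in small-noise filtering, where the state is observed in white noise through a sensor that is injective or satisfies a detectability condition [8–11]. It also appears in volatility tracking [12] and, within a Gaussian approximation of the posterior, in concentration sensing [13]. To our knowledge, no earlier theorem gives the information rate without identifiability, or with feedback and hidden fast dynamics. The $n^{1/4}$ rate for estimating volatility from noisy data [14] is the statistical ancestor of one step of our hierarchy. Our proofs borrow coupling by a change of drift [15] and the principle that local asymptotic normality survives loss of information [16,17].

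The results have limits. Equation (6) leaves the purely fast term unevaluated and gives no convergence speed. Assumption A covers the saturating coupling of Ref. [6] but not the cubic one. Theorem 2 treats one family of trees and determines exponents, not constants. The exponents of general nonlinear networks with many gaps remain open.

---

# End Matter

### The rates are determined by one short window

We write $D$ for relative entropy, $\gamma$ for a standard Gaussian law and $\pi$ for the law of $Z_0$. The law of the path $Z_S$ given $Z_0=z$ is $P_z^S$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $r$ or $K$.

We use two standard consequences of Girsanov's theorem [18,19]. First, adding an adapted drift to Eq. (3) costs, in relative entropy, at most half its expected squared integral in units of the noise. Second, let $\mathcal G$ be a σ-field of the past that determines $Z_S(0)$. Given $\mathcal G$, the path $Z_S[0,t]$ has mean relative entropy
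$$H_t(S|\mathcal G)=\sum_{i\in S}\frac1{4\tau_i}\int_0^t\mathbb E\Big(\mathbb E\big[f_i(Z_u)\,\big|\,\mathcal G,Z_S[0,u]\big]\Big)^2du\tag{10}$$
with respect to the uncoupled dynamics $f=0$.

**The stationary law.** Order the dofs so that $\tau_1\le\dots\le\tau_N$. By Eq. (10), $H_{\tau_k}(\{k,\dots,N\}|Z_0)\lesssim1$. In the uncoupled dynamics started at $Z_0$, the variable $z_k(\tau_k)$ is Gaussian with variance $1-e^{-2}$ and is independent of the other dofs. The chain rule then bounds the differential entropy of $z_k$ given $z_{k+1},\dots,z_N$ from below, uniformly in $r$. Summing over $k$ and using the moment bound gives
$$D(\pi\|\gamma)\lesssim1.\tag{11}$$

**Reduction.** Let $\mathcal P_t$ be generated by $Z_S(-\infty,t]$. By stationarity, $H_t(S|\mathcal P_0)=tH(S)$ for a constant $H(S)$. By martingale convergence, $H_t(S|Z_S(0))/t\to H(S)$. Since the uncoupled law is a product,
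$$R_{A,B|C}=H(A\cup B\cup C)+H(C)-H(A\cup C)-H(B\cup C).\tag{12}$$
In particular, $H(S)=H(S\cup L)-H(\bar S)-R_{\bar S,S}$, and $H(\bar S)\lesssim1$. Substituting this into Eq. (12) shows that Theorem 1 follows from
$$R_{\bar S,S}=\sqrt r\,\Phi(S)+o(\sqrt r)\qquad\text{for every }S.\tag{13}$$

**Lemma 1.** *If $z=(x,y)$ and $z'=(x',y')$ agree on $S$, then on any time interval*
$$D(P_z^S\|P_{z'}^S)\lesssim|y-y'|^2+\sqrt r\sum_{j\in L}\tau_j(x_j-x_j')^2 .$$
*For the frozen system the bound is $\lesssim|y-y'|^2$, uniformly in $x$, even if the full state at time $1$ is also observed.*

*Proof.* Set $u_i(t)=(z_i'-z_i)(1-rt)_+$ for fast $i$, and $u_j(t)=(z_j'-z_j)(1-\sqrt r\,t)_+$ for slow $j$. If $Z$ starts at $z$, then $Z+u$ starts at $z'$ and has the same $S$-coordinates. It solves Eq. (3) with an additional drift of cost $\lesssim\int(\sum_i\tau_i\dot u_i^2+r|u|^2)\,dt$, which gives the bound. In the frozen system, $r=1$ and $u(1)=0$. ∎

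**Lemma 2.** *Let $K\ge1$ and $\Delta=K/\sqrt r\le1$. Then*
$$\Delta\,R_{\bar S,S}=I\big(Z_{\bar S}[0,\Delta];Z_S[0,\Delta]\,\big|\,Z_0\big)+O(1+\log K).$$

*Proof.* The information on the right equals $H_\Delta(S\cup L|Z_0)-H_\Delta(S|Z_0)-H_\Delta(\bar S|Z_0)$. It therefore suffices to show, for an arbitrary set $S$, that
$$H_\Delta(S|Z_0)-\Delta H(S)=I\big(Z_0;Z_S[0,\Delta]\,\big|\,\mathcal P_0\big)\lesssim1+\log K.\tag{14}$$

Round each $X_j(k\Delta)$ to a grid of mesh $(\tau_j\sqrt r)^{-1/2}$, and call the resulting vector $q_k$. In grid units, $q_1-q_0$ has second moment $O(K)$. Its Shannon entropy is therefore $\operatorname{Ent}(q_1-q_0)\lesssim1+\log K$. By stationarity and the chain rule, for every $p$,
$$\begin{aligned}p\,I(q_0;Z_S[0,\Delta]|\mathcal P_0)&\le\sum_{k<p}I\big(q_0,\dots,q_p;Z_S[k\Delta,(k+1)\Delta]\,\big|\,\mathcal P_{k\Delta}\big)\\&\le\operatorname{Ent}(q_0)+p\operatorname{Ent}(q_1-q_0).\end{aligned}$$
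Letting $p\to\infty$ gives $I(q_0;Z_S[0,\Delta]|\mathcal P_0)\lesssim1+\log K$.

Next, let $Z_0'$ agree with $Z_0$ on $S$, with $q_0$ on $\bar S$, and with $0$ on $F\setminus S$. It is determined by $\mathcal P_0$ and $q_0$. Mutual information is at most the mean divergence from any fixed output law, so Lemma 1 gives
$$I(Z_0;Z_S[0,\Delta]|\mathcal P_0,q_0)\le\mathbb E\,D\big(P^S_{Z_0}\|P^S_{Z_0'}\big)\lesssim1.$$
Adding the two bounds proves Eq. (14). ∎

### Hidden fast dofs leave a well-defined Fisher information rate

Fix $x$ and $B$, and consider the stationary frozen system. Its transition densities are positive. Hence $\mu_x$ is unique and equivalent to Lebesgue measure, and every skeleton chain is ergodic. The bracket of $M$ grows at a bounded rate, so $\mathbb E|M_t|^4\lesssim t^2$.

**Lemma 3.** *The limit in Eq. (4) exists. Moreover, for $0\le s\le K$ put*
$$\xi^n_s=n^{-1/2}M_{ns},\qquad\zeta^n_s=n^{-1/2}\,\mathbb E[M_{ns}|\mathcal O_{ns}].$$
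*As $n\to\infty$, the law of $\zeta^n$ given $Y_0$ tends to that of a Brownian motion with covariance $\Gamma^B$. The law of $\xi^n-\zeta^n$ given $\mathcal O_{nK}$ tends to that of a Brownian motion with covariance $\Gamma^F-\Gamma^B$. Both limits hold in probability, for finite-dimensional distributions.*

*Proof.* We first show that revealing the final state adds only $o(t)$ Fisher information. By polarization, we may take $M$ scalar for this purpose.

**Subadditivity.** Define
$$\hat M_t=\mathbb E[M_t|\mathcal O_t,Y_t],\qquad J^+(t)=\mathbb E\hat M_t^2,\qquad J^-(t)=\mathbb E\big(\mathbb E[M_t|\mathcal O_t]\big)^2 .$$
The function $J^-$ is nondecreasing. By the Markov property,
$$\mathbb E[M_{t+s}|\mathcal O_{t+s},Y_t,Y_{t+s}]=\hat M_t+\hat M_s',$$
where $\hat M_s'$ is the time shift of $\hat M_s$ and is orthogonal to $\hat M_t$. Since $\hat M_{t+s}$ is a projection of this sum, $J^+$ is subadditive. Thus $J^+(t)/t$ has a limit $\Gamma$.

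Let $v_t=\mathbb E\operatorname{Var}(\hat M_t|\mathcal O_{t+1},Y_{t+1})$. Pythagoras' theorem gives
$$v_t\le\mathbb E(\hat M_t-\hat M_{t+1})^2\le2\big[J^+(t)+J^+(1)-J^+(t+1)\big]+2J^+(1).$$
Summing over integers yields $\sum_{t<T}v_t\le4TJ^+(1)$.

**Removing the final state.** Given $\mathcal O_t$, write $\hat M_t=g(Y_t)$, and let $y,y'$ be independent draws from the conditional law of $Y_t$. They agree on $B$. Let $k_y$ be the law of $(Y_B[t,t+1],Y_{t+1})$ given $Y_t=y$. Let $\bar k$ be its conditional average over $y$, and put $l_y=dk_y/d\bar k$. Writing each variance as half the mean squared difference of two copies gives
$$J^+(t)-J^-(t)=\tfrac12\mathbb E\,(g(y)-g(y'))^2,\qquad v_t=\tfrac12\mathbb E\Big[(g(y)-g(y'))^2\!\int l_yl_{y'}\,d\bar k\Big].$$
By the Cauchy–Schwarz inequality, Jensen's inequality and Lemma 1,
$$\int l_yl_{y'}\,d\bar k\ge\Big(\int\sqrt{l_yl_{y'}}\,d\bar k\Big)^2\ge e^{-D(k_y\|k_{y'})}\ge e^{-c|y-y'|^2}.$$
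Split according to whether $|y-y'|\le2\rho$, and use the fourth-moment bound on the complement:
$$J^+(t)-J^-(t)\le e^{4c\rho^2}v_t+O(t)\,\mu_x(|y|>\rho)^{1/2}.$$
As $\rho$ is arbitrary, $\sum_{t<T}[J^+(t)-J^-(t)]=o(T^2)$. Hence $\sum_{t<T}J^-(t)=\Gamma T^2/2+o(T^2)$. Monotonicity of $J^-$ then gives $J^-(t)/t\to\Gamma$. In matrix form, both $J^\pm(t)/t$ tend to $\Gamma^B$.

**Gaussian limits.** Fix $\ell$, and let $\mathcal A$ be generated by the whole path $Y_B$ and the states $Y_0,Y_\ell,Y_{2\ell},\dots$. Decompose
$$M_{k\ell}-M_{(k-1)\ell}=m_k+e_k,$$
where $m_k$ is the conditional mean given $\mathcal A$.

The $m_k$ are shifts of $\hat M_\ell$. They are stationary ergodic martingale differences with covariance $J^+(\ell)$ and bounded conditional fourth moments. The martingale central limit theorem applies to them given $Y_0$.

Given $\mathcal A$, the $e_k$ are independent and centered. By the ergodic theorem, their averaged conditional covariances tend to $\ell\Gamma^F-J^+(\ell)$, and their averaged conditional fourth moments stay bounded. Lyapunov's theorem applies to them given $\mathcal A$, which contains $\mathcal O_{nK}$.

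Finally, $\zeta^n_s$ is a projection of $\mathbb E[\xi_s^n|\mathcal A]$, so
$$\lim_{n\to\infty}\mathbb E\Big|n^{-1/2}\!\sum_{k\le ns/\ell}m_k-\zeta_s^n\Big|^2=s\operatorname{tr}\big(J^+(\ell)/\ell-\Gamma^B\big).$$
Letting $\ell\to\infty$ proves both limits. ∎

### Inside a window the network is a Gaussian channel

**Lemma 4.** *Let $\kappa_a(x)$ be the eigenvalues of $(\sigma\Gamma^{S\cap F}(x)\sigma)_{\bar S\bar S}$. For fixed $K$, as $r\to\infty$,*
$$I\big(Z_{\bar S}[0,\Delta];Z_S[0,\Delta]\,\big|\,Z_0\big)=\frac12\,\mathbb E\sum_a\log\cosh\big(K\sqrt{\kappa_a(X_0)}\big)+o(1).$$

*Proof.* The matrices $\Gamma^B\le\Gamma^F$ are uniformly bounded, so it suffices to work along subsequences on which $\sigma$ converges. Put $n=\sqrt r$.

Define a reference process started at $z=(x,y)$. Its fast part is the system frozen at $x$, run at speed $r$. Its slow part is $X_t=x+n^{-1/2}\sigma w_{nt}$, where $w$ is an independent standard Brownian motion on $[0,K]$. Let $\tilde{\mathbb E}$ denote expectation for this process, and let $\Lambda$ be the density of the true law with respect to it on $[0,\Delta]$.

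For a set $U$ of dofs, put
$$\Lambda_U=\tilde{\mathbb E}\big[\Lambda\,\big|\,Z_0,Z_U[0,\Delta]\big],\qquad d(U)=\int\tilde{\mathbb E}_z\,\varphi(\Lambda_U)\,\pi(dz),\qquad\varphi(t)=t\log t.$$
The reference process makes $Z_{\bar S}$ and $Z_S$ independent. The required information is therefore
$$d(S\cup L)-d(S)-d(\bar S).\tag{15}$$

**Truncation.** For $\lambda\ge1$, the function $\varphi(t)-\varphi(t\wedge\lambda)$ is nonnegative and convex. By Jensen's inequality, replacing $\varphi$ by $\varphi(\cdot\wedge\lambda)$ changes $d(U)$ by at most $\mathbb E[\log\Lambda;\Lambda>\lambda]$, computed under the true stationary law.

Under that law, $\log\Lambda=\mathcal N+\frac12\langle\mathcal N\rangle$ for a martingale $\mathcal N$, with
$$\langle\mathcal N\rangle\lesssim\int_0^\Delta\big(r|X_t-X_0|^2+1+|Z_t|^2\big)dt\lesssim Kn\sup_{t\le\Delta}|W_t|^2+K^2\int_0^\Delta(1+|Z_t|^2)\,dt.$$
The first term on the right has a fixed integrable law, and the mean of the second tends to zero. So $\langle\mathcal N\rangle$ is uniformly integrable as $r\to\infty$, and $\mathcal N$ is bounded in $L^2$. The truncation error thus vanishes when $r\to\infty$ and then $\lambda\to\infty$. We may treat $\varphi$ as bounded and uniformly continuous.

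**Expansion of the likelihood.** Fix $x$, draw $y$ from $\mu_x$, and put $h=\sigma w$. The Girsanov factor of the slow drift tends to $1$ in probability, because $\Delta\to0$. For the fast drift, Taylor's formula and the ergodic theorem give
$$\log\Lambda=\int_0^Kh\cdot d\xi^n-\frac12\int_0^Kh\cdot\Gamma^Fh\,ds+o_P(1).\tag{16}$$
Indeed, the Taylor remainder is $O(|h|^2/n)$ over a frozen time $nK$, so its squared integral vanishes.

Take $B=U\cap F$. Let $\Lambda^\infty$ be defined by Eq. (16) without the error term and with $\xi^n$ replaced by $\xi=\zeta+\zeta'$. Here $w,\zeta,\zeta'$ are independent Brownian motions, the last two with covariances $\Gamma^B$ and $\Gamma^F-\Gamma^B$.

Replacing $h$ by a step function with $p$ equal steps changes the two integrals by an amount that tends to zero in $L^2$ as $p\to\infty$, uniformly in $n$. Lemma 3 therefore shows that $\Lambda\to\Lambda^\infty$ in law. Both have mean one, so $\Lambda$ is uniformly integrable. Consequently, for every $\varepsilon>0$ there is a bounded Lipschitz function $\Psi$ of finitely many path values such that
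$$\limsup_n\tilde{\mathbb E}|\Lambda-\Psi(w,\xi^n)|\le\varepsilon,\qquad\tilde{\mathbb E}|\Lambda^\infty-\Psi(w,\xi)|\le\varepsilon .$$

**Conditioning.** Observing $Z_0$ and $Z_U$ amounts to observing $w_{U\cap L}$ and $\mathcal O_{nK}$. Let $\bar\Psi(w_{U\cap L},\zeta)$ be the average of $\Psi(w,\zeta+\zeta')$ over $\zeta'$ and the remaining components of $w$. The second limit in Lemma 3 gives
$$\tilde{\mathbb E}\big[\Psi(w,\xi^n)\,\big|\,w_{U\cap L},\mathcal O_{nK}\big]-\bar\Psi(w_{U\cap L},\zeta^n)\to0\quad\text{in }L^1.$$
Conditional expectation contracts $L^1$. The first limit in Lemma 3 then yields
$$\tilde{\mathbb E}_{(x,y)}\,\varphi(\Lambda_U)\to\tilde{\mathbb E}\,\varphi\big(\tilde{\mathbb E}[\Lambda^\infty|w_{U\cap L},\zeta]\big)$$
in $\mu_x$-probability.

This holds for every $x$, and hence in $\gamma$-measure in $(x,y)$. By Eq. (11), the densities $d\pi/d\gamma$ are uniformly integrable, so the difference of the two sides also tends to zero in $L^1(\pi)$. The truncation bound applies to $\Lambda^\infty$ too, uniformly in $x$. We may thus evaluate Eq. (15) in the limit model and average over $X_0$.

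**The limit model.** Under the law with density $\Lambda^\infty$, the process $w$ is still a Brownian motion, and $\zeta$ acquires the drift $\Gamma^{S\cap F}\sigma w$. Equation (15) becomes $I(w_{\bar S};\zeta\,|\,w_{S\cap L})$.

Subtract the known part of the drift and take a singular value decomposition. This leaves independent scalar Brownian motions observed in unit white noise with gains $\sqrt{\kappa_a}$. The Kalman–Bucy error solves $\dot P=1-\kappa_aP^2$ with $P(0)=0$. Duncan's formula [19] gives the information
$$\frac12\int_0^K\kappa_aP\,ds=\frac12\log\cosh(K\sqrt{\kappa_a}).\qquad∎$$

**Proof of Theorem 1.** Since $0\le u-\log\cosh u\le\log2$ for $u\ge0$, Lemmas 2 and 4 give
$$\limsup_{r\to\infty}\Big|\frac{R_{\bar S,S}}{\sqrt r}-\Phi(S)\Big|\lesssim\frac{1+\log K}{K}.$$
Letting $K\to\infty$ proves Eq. (13). ∎

### The divergence detects the effect of clamping

We now prove the Corollary. By Theorem 1, the coefficient of $\sqrt r$ in $R_{j,B}$ is $\Phi(B)-\Phi(B\cup\{j\})$. Its integrand vanishes where $\Gamma^B_{jj}=0$. By eigenvalue interlacing and boundedness of $\Gamma^B$, it is $\gtrsim\Gamma^B_{jj}$ everywhere.

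Sets of positive Lebesgue measure have probability bounded below under the law of $X_0$, uniformly in $r$. Indeed, switching off the slow couplings for a unit time makes $X_1$ conditionally Gaussian, and the modified law has bounded relative entropy from the true one.

It remains to show that $\Gamma^B_{jj}=0$ almost everywhere exactly when the stationary path law $\nu_x$ of $Y_B$ does not depend on $x_j$.

**Zero Fisher information implies no response.** Start the frozen system from $\gamma$. Let $m_t(x)$ be the mean of the time average, over $[0,t]$, of a bounded functional of a finite segment of $Y_B$. With bounded couplings, Harris' theorem gives geometric ergodicity uniformly in $x$, so this average has variance $O(1/t)$. The Cramér–Rao inequality gives
$$|\partial_jm_t(x)|^2\lesssim t^{-1}\,\mathbb E_\gamma\big(\mathbb E[M_t^j|\mathcal O_t]\big)^2.$$
The right side is bounded, even conditionally on $Y_0$. It tends to zero wherever $\Gamma^B_{jj}(x)=0$, because $\gamma$ and $\mu_x$ are equivalent. The same bound holds in every direction, so $\lim_tm_t$ is Lipschitz. It is constant on almost every line in direction $j$, hence on all of them.

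**No response implies zero Fisher information.** Fix $x$ and start from $Y_0\sim\mu_x$. Run the frozen system with $x_j$ shifted by $h/\sqrt t$, where $h\sim\mathcal N(0,s^2)$ is independent.

By assumption, $\nu_x(\cdot\,|Y_B(0))$ is a mixture of path laws of the shifted system over initial states that agree with $Y_0$ on $B$. The second moments of all the $\mu_x$ are uniformly bounded. Lemma 1 and convexity therefore give $I(h;Y_B[0,t]|Y_0)\lesssim1$, uniformly in $s$ and $t$.

The proof of Lemma 4, with $n=t$, $K=1$ and $h$ constant in time, shows that this information tends to $\frac12\log(1+s^2\Gamma^B_{jj}(x))$. Since $s$ is arbitrary, $\Gamma^B_{jj}(x)=0$.

**No fast path.** Let $S$ consist of $L\setminus\{j\}$, of $B$, and of all fast dofs that reach $B$ through fast dofs. The drifts of the fast members of $S$ depend only on $Z_S$. Their terms in Eq. (10) cancel in $R_{j,S}=H(S\cup\{j\})-H(S)-H(\{j\})$. Hence $R_{j,B}\le R_{j,S}\lesssim1$. ∎

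---

# Supplemental Material

## S1. Notation and definitions

Sections S1–S3 concern Eq. (8) and use their own notation. Set
$$T_1=1,\qquad T_m=\sqrt{T_{m-1}\tau_m},\qquad a_m^2=\frac{T_m}{\tau_m}=\frac{T_{m-1}}{T_m}=r^{-1+2^{1-m}}.\tag{S1}$$
Then $a_m\ge r^{-1/2}$, and $\tau_{m-1}\ll T_m\ll\tau_m$, each ratio being a positive power of $r$. We must show that $R_{1,m}$ equals $1/T_m$ up to logarithmic factors.

Define the partial inputs $s_m=\sum_{k\ge m}g_k(x_k)$. Given $x_1(0)$, observing $x_1$ is equivalent to observing
$$y(t)=\int_0^ts_m\,du+\nu_m(t),\qquad\nu_m(t)=\int_0^t\sum_{2\le k<m}g_k(x_k)\,du+\sqrt2\,W_1(t).$$

An event has *overwhelming probability* if the probability of its complement decays faster than every power of $r$. We write $U\prec b$ if, for some constant $c$, $|U|\le(\log r)^cb$ with overwhelming probability. The norm $\|\cdot\|$ is the $L^2$ norm.

## S2. Upper bound on the rate

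The faster senders can imitate a small slow signal at low cost.

**Lemma 5.** *Let $h$ be a continuous process, independent of $W_1,x_2,\dots,x_{m-1}$, with $h(0)=0$. Suppose that on $[0,t]$*
$$\|h(u)\|\le\eta\,a_m,\qquad\|h(u)-h(v)\|\le\eta\sqrt{|u-v|/\tau_m}.\tag{S2}$$
*Given $h$ and the initial values of $x_2,\dots,x_{m-1}$, the law of $\nu_m+\int h$ has mean relative entropy $\lesssim\eta^2t/T_m$ from the law of $\nu_m$.*

*Proof.* For $m=2$, this is the Cameron–Martin formula, since $a_2^2=1/T_2$. For $m>2$, put $k=m-1$ and
$$\delta^*=g_k^{-1}\big(g_k(x_k)+h\big)-x_k,$$
extended by zero to negative times. As a function of $(x_k,h)$, its partial derivatives are $O(|h|)$ and $O(1)$. Put $\eta'=\eta a_m$. Independence and $1/\tau_m\le a_m^2/\tau_k$ give
$$\|\delta^*(u)\|\lesssim\eta',\qquad\|\delta^*(u)-\delta^*(v)\|\lesssim\eta'\sqrt{|u-v|/\tau_k}.$$

Let $\delta$ be the average of $\delta^*$ over the preceding time $T_k$. It obeys the same bounds, and also
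$$\|\delta-\delta^*\|\lesssim\eta'a_k,\qquad\|\dot\delta\|\lesssim\eta'a_k/T_k.$$
Define the residual
$$h'=h+g_k(x_k)-g_k(x_k+\delta)=g_k(x_k+\delta^*)-g_k(x_k+\delta).$$
It satisfies Eq. (S2) at level $k$ with parameter $O(\eta')$. The second expression bounds its size. The first bounds its increments, because $|\delta|$ is dominated by a multiple of a time average of $|h|$, which is independent of $x_k$.

Now
$$\nu_m+\int h=\Big(\nu_k+\int h'\Big)+\int g_k(x_k+\delta).$$
Given $h$, the process $x_k+\delta$ solves the equation of $x_k$ with the additional adapted drift $\dot\delta+\delta/\tau_k$. This costs $\lesssim\eta'^2t/T_k$. Given $h$ and $x_k$, the bracket costs $\lesssim\eta'^2t/T_k$ relative to $\nu_k$, by induction. The chain rule, convexity and data processing bound the total by the sum. Finally, $\eta'^2/T_k=\eta^2/T_m$. ∎

To bound the rate, we may condition on the initial state. At fixed $r$, this changes the information by an amount bounded in $t$, by the identity in Eq. (14) and the argument of Lemma 1. We may also reveal the senders slower than $x_m$. They are independent of $x_m$, so this can only increase the information.

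Round $g_m(x_m(kT_m))-g_m(x_m(0))$ to multiples of $a_m$. The increments of the rounded sequence have bounded second moments in grid units. Revealing the sequence on $[0,t]$ therefore costs $\lesssim1+t/T_m$.

Let $h$ be the difference between $g_m(x_m)-g_m(x_m(0))$ and the linear interpolation of this sequence. It satisfies Eq. (S2) with $\eta=O(1)$. By Lemma 5, the remaining information is $\lesssim t/T_m$. Hence $R_{1,m}\lesssim1/T_m$, which is the upper bound in Eq. (9).

## S3. Lower bound on the rate

Call a functional of the increments of $y$ *equivariant* if adding a constant to the drift of $y$ adds the same constant to its value.

**Lemma 6.** *If none of $g_2,\dots,g_{m-1}$ is affine, there is an equivariant functional $\mathcal E_m$ of $y[0,T_m]$ such that*
$$\mathcal E_m-s_m(0)\prec a_m$$
*for every $N\ge m$. The functional does not depend on $N$.*

For $m=2$, take $y(T_2)/T_2$. Now assume the lemma at level $m$, and abbreviate $g_m,x_m,a_m,T_m,\tau_m$ to $g,x,a,T,\tau$. We first deduce the lower bound on $R_{1,m}$ and then construct $\mathcal E_{m+1}$.

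### From an estimator to information

Choose $\ell=\lceil(\log r)^{c_0}\rceil$ with $c_0\ge2$ so large that the error of $\mathcal E_m$ is at most $\ell^{1/4}a$ with overwhelming probability. A *frame* consists of $\ell+2$ consecutive intervals of length $T$. Apply $\mathcal E_m$ to the second and to the last interval, obtaining $u$ and $u'$. Taylor's formula gives
$$\frac{u'-u}{a\sqrt\ell}=\sqrt2\,g'(x(0))\,G+o_P(1).\tag{S3}$$
Here $G$ is the standardized increment of $W_m$ between times $T$ and $(\ell+1)T$. The drift of $x$, the curvature of $g$ and the slower senders contribute only polynomially small errors.

In successive frames, the signs of $G$ are independent fair bits determined by the path of $x$. Since $g'$ has constant sign and is bounded away from zero, Eq. (S3) recovers each bit with error probability $o(1)$. By independence and Fano's inequality, the information is at least $\log2-o(1)$ per frame. Thus $R_{1,m}\gtrsim1/(\ell T_m)$, which is the lower bound in Eq. (9).

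### Calibrating the volatility

Suppose now that $g$ is not affine. Consider the reference system with $N=m$. Let $\mathbb E^x$ denote expectation when sender $m$ starts at $x$ and the faster senders are stationary. Put
$$\Xi=\cos\frac{u'-u}{a\sqrt\ell},\qquad V(x)=\mathbb E^x\,\Xi.$$
By Eq. (S3), $V\to e^{-g'^2}$ in $L^1(\gamma)$.

On compact sets, $V$ has Lipschitz constant $O(\ell)$. To see this, drive two copies started at $x$ and $x'$ with the same noise. The process
$$h(t)=g(x(t))-g(x'(t))-g(x)+g(x')$$
satisfies Eq. (S2) on a frame with $\eta\lesssim\sqrt\ell\,|x-x'|$. Constant shifts of the input do not affect $\Xi$. Lemma 5 and Pinsker's inequality therefore give the claim.

Let $v$ be a mollification of $V\circ g^{-1}$ at scale $\ell^3a$. On compact sets,
$$|v-V\circ g^{-1}|\lesssim\ell^4a,\qquad|v'|\lesssim\ell,\qquad|v''|\lesssim\frac1{\ell^2a}.\tag{S4}$$
Moreover, $v$ tends locally in $L^1$ to $v_\infty=\exp[-(g'\circ g^{-1})^2]$. This $C^1$ function is not constant, because $g$ is not affine. We can therefore fix $\chi\in C_c^\infty$ with $\int\chi\,v_\infty'\,p=1$, where $p$ is the $C^1$ density of $g(x)$ under $\gamma$.

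Define
$$\psi(\vartheta)=\chi(u-\vartheta)\,[\Xi-v(u-\vartheta)],\qquad\Psi(x,\vartheta)=\mathbb E^x\psi(\vartheta),\qquad\bar\Psi(\vartheta)=\int\Psi(x,\vartheta)\,\gamma(dx).$$
These functions are bounded and have Lipschitz constant $O(\ell)$ in $\vartheta$. With overwhelming probability, $|u-g(x)|\le\ell a$. Replacing $u-\vartheta$ by $g(x)$ and using Eq. (S4) gives
$$\Psi(x,\vartheta)\prec a+|\vartheta|\qquad\text{for }x\sim\gamma.\tag{S5}$$

Put $b=\sqrt{\tau/T_{m+1}}$. This is a negative power of $r$, and $ab=a_{m+1}$. We claim that
$$\bar\Psi'(\vartheta)\to1\quad\text{uniformly for }|\vartheta|\le2\sqrt b.\tag{S6}$$
Differentiation gives
$$\bar\Psi'(\vartheta)=-\mathbb E\,\chi'(u-\vartheta)[\Xi-v(u-\vartheta)]+\mathbb E\,(\chi v')(u-\vartheta).$$
The first term is $o(1)$, by the argument for Eq. (S5). In the second, replacing $u$ by $g(x)$ costs $O(\ell^2a+1/\ell)$, by Eq. (S4). Integration by parts then leaves $-\int v\,[\chi\,p(\cdot+\vartheta)]'$, which tends to $1$.

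### Subtracting one sender

Return to a system with $N\ge m+1$, and write $s=s_{m+1}$. Fill $[0,T_{m+1}]$ with $n\asymp1/(\ell a_{m+1}^2)$ frames starting at times $t_k$. Let $\psi_k$ be the function $\psi$ computed in frame $k$, and put $U=n^{-1}\sum_k\psi_k$. We show that, simultaneously for all $|\vartheta|\le1$,
$$U(s(0)+\vartheta)-\bar\Psi(\vartheta)\prec a_{m+1}+b|\vartheta|.\tag{S7}$$

Fix $\vartheta$ and condition on the full past at $t_k$. The first interval of the frame is unused, and $T/\tau_{m-1}$ is a positive power of $r$. With overwhelming probability, the faster senders can therefore be replaced by stationary ones at a superpolynomially small cost in total variation.

The process $s(t_k+\cdot)-s(t_k)$ satisfies Eq. (S2) on the frame with $\eta\prec r^{-1/2}$. By Lemma 5 and Pinsker's inequality, holding $s$ at $s(t_k)$ changes the conditional mean of $\psi_k$ by $\prec r^{-1/2}\le a_{m+1}$. Also $s(t_k)-s(0)\prec a_{m+1}$. Equivariance now gives
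$$\mathbb E\big[\psi_k(s(0)+\vartheta)\,\big|\,\text{past at }t_k\big]-\Psi(x(t_k),\vartheta)\prec a_{m+1}.$$
By Azuma's inequality, $U$ differs from the average of these conditional means by $\prec n^{-1/2}\prec a_{m+1}$.

It remains to average $\Psi(x(t_k),\vartheta)$. Split the frames into arithmetic progressions with time spacing about $\tau\log^2r$. Each has of order $b^{-2}/\log^2r$ terms, which are independent up to a superpolynomially small error in total variation. Equation (S5) and Hoeffding's inequality give
$$n^{-1}\sum_k\Psi(x(t_k),\vartheta)-\bar\Psi(\vartheta)\prec(a+|\vartheta|)\,b.$$
This proves Eq. (S7) for each $\vartheta$, with uniform constants. A polynomially fine grid and the Lipschitz bound extend it to all $\vartheta$ at once.

Finally, consider the preliminary estimator
$$\bar s=\frac{y(T_{m+1})}{T_{m+1}}-\sum_{k=2}^m\mathbb E\,g_k(x_k).$$
Gaussian concentration gives $\bar s-s(0)\prec b$. Define $\mathcal E_{m+1}$ as the smallest minimizer of $|U(\cdot)-\bar\Psi(0)|$ on $[\bar s-\sqrt b,\bar s+\sqrt b]$. It is equivariant.

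With overwhelming probability this interval contains $s(0)$, where the objective is $\prec a_{m+1}$ by Eq. (S7). For $\vartheta=\mathcal E_{m+1}-s(0)$, Eqs. (S6) and (S7) then give $\vartheta\prec a_{m+1}+b|\vartheta|$. As $b$ is polynomially small, $\vartheta\prec a_{m+1}$. This completes the induction, proving Lemma 6 and Theorem 2(ii). ∎

## S4. Spectral calculations

**Linear couplings.** If all the $g_k$ are affine, the Gaussian formula [1] reads
$$R_{1,m}=\frac1{2\pi}\int_0^\infty\log\Big(1+\frac{S_m}{\sum_{k\ne m}S_k}\Big)d\omega,\qquad S_1=2,\quad S_k\asymp\frac{\tau_k}{1+\omega^2\tau_k^2}\ \ (k\ge2).$$
For $\omega\asymp\sqrt r/\tau_m$, the ratio is bounded below. Hence $\hat R_{1m}\gtrsim\sqrt r$.

For $\omega\le1/\tau_{m-1}$, and for all $\omega$ if $m=2$, the ratio is $\lesssim1/(\tau_m\tau_{m-1}\omega^2)$. This range contributes $\lesssim\sqrt r/\tau_m$.

The remaining frequencies form the bands $1/\tau_{k+1}\le\omega\le1/\tau_k$ with $1\le k\le m-2$, where the band $k=1$ is extended to infinity. On each band,
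$$\frac{S_m}{\sum_{l\ne m}S_l}\lesssim\frac1{\tau_m(\tau_k\omega^2+1/\tau_{k+1})},$$
whose integral is again $\lesssim\sqrt r/\tau_m$. This proves Theorem 2(i). ∎

**The two-dof example.** The first limit in Eq. (2) is Eq. (7) with $\Gamma=f'^2/2$ and $\sigma^2=2$. For the second, expand $f$ in orthonormal Hermite polynomials with coefficients $c_k$. Then
$$c_1=\mathbb Ef',\qquad\sum_{k\ge2}kc_k^2=\operatorname{Var}f'.$$
The spectrum of $f(x(t))$ is $\sum_{k\ge1}2kc_k^2/(k^2+\omega^2)$, and only its first term is coherent with $x$. Hence
$$R^{\rm Gauss}=\frac1{4\pi}\int_{-\infty}^\infty\log\Big(1+\frac{c_1^2/(1+\omega^2)}{1/r+\sum_{k\ge2}kc_k^2/(k^2+\omega^2)}\Big)d\omega .$$
Put $\omega=\sqrt r\,u$. The integrand tends to $\log[1+c_1^2/(u^2+\operatorname{Var}f')]$ and is dominated by $\log(1+c_1^2/u^2)$. Integrating the limit gives the second formula in Eq. (2). ∎
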